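# Growth-Optimal E-Variables for $k$-Sample Tests without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine growth-rate optimal (GRO) e-variables for testing whether $k$ data streams share one distribution from a given model. Turner, Ly and Grünwald solved this problem for convex models. We show that convexity is the case $\kappa=1$ of a property, $\kappa$-convexity, that gives the exact GRO e-variable for every real $\kappa$ and all group sizes. For $\kappa<0$ its denominator is a Dirichlet mixture. This settles all one-parameter exponential families with quadratic variance function, and disproves a conjecture of Hao et al. that two mixture components suffice. For general smooth parametric models we find the optimal growth up to $o(1)$ and construct e-variables that attain it. Finally, we give the exact GRO e-variable for comparing two Gaussian covariance matrices, for every alternative in dimension at most three and a large class of alternatives in any dimension.

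## 1 Introduction

We study how much evidence can be collected against the hypothesis that several groups have the same distribution, when that distribution belongs to a model that is not convex.

Let $\mathcal P=\{P_\theta:\theta\in\Theta\}$ be a model with jointly measurable densities $p_\theta(y)$ on an outcome space $\mathcal Y$. A *block* $\mathbf Y$ consists of $n_g\ge1$ independent outcomes $Y_{i,g}$ from each of $k\ge2$ groups. Put $n=\sum_g n_g$ and $\rho_g=n_g/n$. Under the null, all $n$ outcomes follow one unknown $P_\theta$, and we write $p_\theta(\mathbf Y)$ for the density of the block. Under the alternative $Q$, with density $q$, group $g$ follows a given $P_{\theta_g}$. With two groups we use the labels $a$ and $b$.

Turner, Ly and Grünwald (2021, Theorem 1) proved that

$$
S_{\rm pool}=\frac{q(\mathbf Y)}{\prod_{g,i}\bar p(Y_{i,g})},\qquad \bar p=\sum_g\rho_g\,p_{\theta_g},\tag{1.1}
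$$

is always an e-variable, and that it is GRO if $\mathcal P$ is convex. We go beyond convexity in three ways.

1. Theorem 1 gives the exact GRO e-variable for every $\kappa$-convex model. Taking $\kappa=1$ recovers their theorem. Negative $\kappa$ covers the exponential, gamma, Gaussian scale, geometric and negative binomial families, and a nonparametric model for recurrent events.
2. Theorem 2 gives the optimal growth up to $o(1)$ for smooth parametric models. These need not be convex in any sense, nor be exponential families.
3. Theorem 3 gives the exact GRO e-variable for two centred Gaussian samples whose covariance difference has at most one positive, or at most one negative, eigenvalue.

**Relevance.** The usual models for waiting times, counts and measurements are not convex, and (1.1) can then lose a great deal. On a pair of outcomes it never exceeds 4, however different the groups are. For exponential data the optimal growth on a pair is unbounded (Example 3).

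**Related Work.** Grünwald, de Heide and Koolen (2024) and Larsson, Ramdas and Ruf (2025) show that the GRO e-variable exists, and describe it as a likelihood ratio against the *reverse information projection* of $Q$. The difficulty is to find that projection.

For $k$-sample tests, Hao et al. (2024) find it for the Bernoulli, Poisson and Gaussian location families, where it is a single null distribution. Grünwald et al. (2024) give general conditions under which this happens in exponential families. For other families, including the exponential and geometric ones, Hao et al. approximate the projection numerically and tentatively conjecture that, for $k=2$, it has two components. They also study a conditional e-variable, extending an idea of Wald (1947), and prove it nearly optimal for small effects. Theorem 1 shows that it is exactly optimal in those two families.

The closest work is Hao and Grünwald (2026). For exponential family nulls they compare the covariance of the sufficient statistic under the alternative with its covariance under the null. They determine the projection when the difference is negative semidefinite (the *simple* case) or positive semidefinite (the *anti-simple* case). In the anti-simple case their solution is exact for Gaussian location nulls and asymptotic otherwise. We take from them the idea of finding a prior that reproduces the alternative law of the sufficient statistic, and the use of Gaussian priors whose variance shrinks with the sample size. Our Theorem 1 supplies exact priors beyond Gaussian location. Theorems 2 and 3 also handle an *indefinite* difference.

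Other recent work addresses different questions. Ramdas (2026) attains the first-order growth rate of (1.1) without knowing the alternative, for the convex model of all distributions. Ram and Ramdas (2026) characterize first-order rates for general nulls. Pérez-Ortiz et al. (2024) obtain worst-case optimality over a group orbit of alternatives, whereas we optimize for a given alternative.

**Contents.** We finish this section with the necessary definitions. Section 2 presents the two generic constructions. Section 3 applies the first to standard models, and Section 4 treats covariance matrices. The proofs are collected in the appendix.

### 1.1 E-Variables, Safety and Growth Optimality

An *e-variable* is a statistic $S\ge0$ with $\mathbf E_\theta[S]\le1$ for all $\theta\in\Theta$. Its *growth* is $\mathbf E_Q[\log S]$. The running product of e-variables on successive blocks is a nonnegative supermartingale under the null. By Ville's inequality, rejecting when the product reaches $1/\alpha$ has level $\alpha$ under any rule for stopping between blocks.

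We call an e-variable $S$ *GRO* if it is positive $Q$-almost surely and $\mathbf E_Q[S'/S]\le1$ for every e-variable $S'$. Such an $S$ is $Q$-almost surely unique and has maximal growth. When the maximal growth is finite, any e-variable attaining it is GRO in this sense (Larsson et al., 2025).

For a measure $W$ on $\Theta$, write $p_W(\mathbf Y)=\int p_\theta(\mathbf Y)\,dW(\theta)$. Every e-variable $S'$ satisfies

$$
\mathbf E_Q[S'p_W/q]\le\int \mathbf E_\theta[S']\,dW(\theta)\le W(\Theta).\tag{1.2}
$$

This gives the standard verification principle of Grünwald, de Heide and Koolen (2024): *if $W$ is a probability measure, $p_W>0$ $Q$-almost surely, and $q/p_W$ is an e-variable, then $q/p_W$ is GRO.*

The next proposition shows that a construction other than (1.1) is needed.

**Proposition 1.** *Suppose all densities are strictly positive. If $S_{\rm pool}$ is GRO, then the distribution $\bar P$ with density $\bar p$ lies in the setwise closure of $\mathcal P$. That is, for every finite collection of events $A_1,\dots,A_l$,*

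$$
\inf_\theta\sum_{i=1}^l\big(P_\theta(A_i)-\bar P(A_i)\big)^2=0 .
$$

## 2 Safe Tests for $k$ Streams in Nonconvex Models

### 2.1 A generic e-variable for $\kappa$-convex models

For a strictly positive probability vector $u$, the weighted power means are

$$
M_\kappa(x;u)=\Big(\sum_g u_gx_g^\kappa\Big)^{1/\kappa}\quad(\kappa\ne0),\qquad M_0(x;u)=\prod_g x_g^{u_g}.
$$

A *likelihood monomial* is a function on $\mathcal Y$ of the form $f=\prod_{j=1}^l(p_{\vartheta_j}/p_{\vartheta_0})^{s_j}$, with $\vartheta_j\in\Theta$ and $s_j>0$. Ratios with zero denominator are set to zero.

**Definition 1.** The model is *$\kappa$-convex* if, for all $\theta_1,\dots,\theta_k$, there is a measurable map $u\mapsto\theta(u)\in\Theta$ such that

$$
\mathbf E_{\theta(u)}[f]=M_\kappa\big(\mathbf E_{\theta_1}[f],\dots,\mathbf E_{\theta_k}[f];u\big)\tag{2.1}
$$

for every likelihood monomial $f$, with the following conventions.

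- For $\kappa\ge0$, infinite values are allowed in (2.1).
- For $\kappa\le0$, the densities must be strictly positive.
- For $\kappa<0$, (2.1) is required only when all $\mathbf E_{\theta_g}[f]$ are finite. In addition, each likelihood ratio must have a finite moment of some positive order under each member of $\mathcal P$.

A convex model is 1-convex, with $P_{\theta(u)}=\sum_gu_gP_{\theta_g}$. If an outcome consists of $N$ i.i.d. draws from a member of a convex model, the resulting model is $1/N$-convex. Section 3 gives examples with $\kappa\le0$.

**Theorem 1.** *Let $\mathcal P$ be $\kappa$-convex, and let*

$$
U=\rho\ \text{ if }\kappa\ge0,\qquad U\sim{\rm Dirichlet}\big(n_1/|\kappa|,\dots,n_k/|\kappa|\big)\ \text{ if }\kappa<0 .
$$

*Then, for every alternative $(\theta_1,\dots,\theta_k)$ and all group sizes,*

$$
S=\frac{q(\mathbf Y)}{\mathbf E_U\big[\prod_{g,i}p_{\theta(U)}(Y_{i,g})\big]}\tag{2.2}
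$$

*is an e-variable, and it is GRO.*

*Moreover, if $\kappa<0$, let $\mathcal S$ be the $\sigma$-field generated by the null likelihood ratios of the block. Then for every $\theta$ we have $\mathbf E_\theta[S]=1$ and*

$$
S=\frac{q/p_\theta}{\mathbf E_\theta[q/p_\theta\mid\mathcal S]}\quad\text{almost surely}.\tag{2.3}
$$

For a convex model, (2.2) is (1.1). Applying the theorem to the convex hull of an arbitrary model shows that (1.1) is always an e-variable. So Theorem 1 contains both assertions of the theorem of Turner et al. For $\kappa\ge0$ the proof is a direct extension of their argument. For $\kappa<0$ the inequality between means points the wrong way, and randomizing the weights turns it into an identity.

### 2.2 A generic e-variable for smooth models

We now analyse $m$ independent blocks $Y^{(m)}=(Y_{(1)},\dots,Y_{(m)})$ as one large block. Let ${\rm GRO}_m$ be the maximal growth of an e-variable based on $Y^{(m)}$. For a single block put

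$$
\ell_\theta=\log\frac{p_\theta(\mathbf Y)}{q(\mathbf Y)},\qquad \Gamma(\theta)=-\mathbf E_Q[\ell_\theta]=\sum_gn_gD(P_{\theta_g}\|P_\theta),\qquad \Gamma^*=\inf_\theta\Gamma(\theta),
$$

where $D$ is the Kullback–Leibler divergence.

**Condition R.**

1. $\mathcal Y$ is standard Borel, $\Theta\subseteq\mathbb R^d$ is open or closed, and the model is identifiable with strictly positive densities.
2. Almost surely, $\theta\mapsto p_\theta(\mathbf Y)$ is continuous and tends to zero as $\theta$ leaves every compact subset of $\Theta$. Also $\sup_\theta\ell_\theta\in L^4(Q)$.
3. $\Gamma$ has finitely many minimizers $\theta^\circ_1,\dots,\theta^\circ_r$, all interior. Near each of them $\ell_\theta$ is twice continuously differentiable, and $\ell_\theta$ and its first two derivatives are bounded by a variable in $L^4(Q)$. The Hessians $J_j=\nabla^2\Gamma(\theta_j^\circ)$ are positive definite.

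For a measure $W_m$ on $\Theta$ and $\varepsilon>0$, define

$$
S_{m,\varepsilon}=\frac{q(Y^{(m)})}{p_{W_m}(Y^{(m)})+\varepsilon\,\sup_\theta p_\theta(Y^{(m)})}.\tag{2.4}
$$

The first term of the denominator deals with null parameters near the minimizers of $\Gamma$. The second is a small multiple of the universal inference denominator (Wasserman et al., 2020), and it protects against all other null parameters.

**Theorem 2.** *Assume Condition R.*

*(a) Suppose $r=1$. Write $\theta^\circ$ for the minimizer, $J$ for its Hessian, and $V={\rm Cov}_Q(\nabla\ell_{\theta^\circ})$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $J^{-1/2}VJ^{-1/2}$. Then*

$$
{\rm GRO}_m=m\Gamma^*-\frac12\sum_{i:\lambda_i>1}(\lambda_i-1-\log\lambda_i)+o(1).\tag{2.5}
$$

*Let $W_m$ be the restriction to $\Theta$ of the possibly degenerate normal law*

$$
N\Big(\theta^\circ,\ m^{-1}J^{-1/2}\big(J^{-1/2}VJ^{-1/2}-I\big)_+J^{-1/2}\Big),
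$$

*where $(\cdot)_+$ replaces negative eigenvalues by zero. For each $\varepsilon>0$, $S_{m,\varepsilon}$ is an e-variable for all sufficiently large $m$, and*

$$
\limsup_{m\to\infty}\big({\rm GRO}_m-\mathbf E_Q[\log S_{m,\varepsilon}]\big)\le\sqrt\varepsilon\;2^{d/2}\prod_{i:\lambda_i>1}\lambda_i^{1/4}.\tag{2.6}
$$

*(b) Suppose $r\ge2$, and let $\zeta$ be centred Gaussian with the covariance of $(\ell_{\theta^\circ_j})_{j\le r}$. With the finite constant $c^*$ defined in (A.5),*

$$
{\rm GRO}_m=\mathbf E_Q\Big[\log\frac{q(Y^{(m)})}{\max_jp_{\theta_j^\circ}(Y^{(m)})}\Big]-c^*+o(1)
=m\Gamma^*-\sqrt m\,\mathbf E\big[\max_j\zeta_j\big]+o(\sqrt m),
$$

*and $\mathbf E[\max_j\zeta_j]>0$. There are measures $W_m$ such that, for each $\varepsilon>0$, $S_{m,\varepsilon}$ is an e-variable for all sufficiently large $m$, and the left side of (2.6) tends to zero as $\varepsilon\downarrow0$.*

At any $m$, dividing (2.4) by the constant $\max\{1,\sup_\theta\mathbf E_\theta[S_{m,\varepsilon}]\}$ gives an exactly valid e-variable. The supremum is finite, being at most $1/\varepsilon$. Letting $\varepsilon$ decrease slowly with $m$ therefore gives exactly valid e-variables with growth ${\rm GRO}_m-o(1)$.

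**Comparison with Known E-Variables.** In case (a), universal inference has growth $m\Gamma^*-\frac12\sum_i\lambda_i+o(1)$. For exponential families, under the conditions of Hao and Grünwald (2026), the conditional e-variable has growth (2.5) with the sum taken over *all* eigenvalues. When there are eigenvalues on both sides of 1, Theorem 2 shows that each of these falls short of the optimum by a positive constant.

**Example 1 (Gaussians with unknown mean and variance).** Let $n_a=n_b=1$, with alternatives $N(\mu,\sigma^2+\tau)$ and $N(-\mu,\sigma^2-\tau)$. Condition R holds; in particular, the maximized null log-likelihood of a block is $-2\log|Y_a-Y_b|$ plus a constant. The unique minimizer is $N(0,\sigma^2+\mu^2)$. In the natural parameters for $(y,y^2)$,

$$
V-J=2\begin{pmatrix}-\mu^2&2\mu\tau\\2\mu\tau&2\tau^2-2\mu^4\end{pmatrix},\qquad\det(V-J)=8\mu^2(\mu^4-3\tau^2).
$$

So this basic problem is neither simple nor anti-simple whenever $0<\mu^4<3\tau^2$.

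**Example 2 (Cauchy location).** Let $n_a=n_b=1$, with unit scale and locations $\pm\mu$. Here $D(P_\theta\|P_{\theta'})=\log(1+(\theta-\theta')^2/4)$ (Chyzak and Nielsen, 2019). For $\mu>2$ the minimizers are $\pm\sqrt{\mu^2-4}$. Part (b) gives ${\rm GRO}_m=2m\log\mu-c\sqrt m+o(\sqrt m)$ with $c>0$, while (1.1) has growth at most $2m\log2$.

## 3 Safe Tests for Waiting Times, Counts and Variances

Consider a regular one-parameter exponential family with sufficient statistic $t(Y)$. Parameterize it by the mean $\mu$ of $t(Y)$, and let $v(\mu)$ be the variance of $t(Y)$.

**Proposition 2.**

*(a) The family is $\kappa$-convex if and only if $v(\mu)+\kappa\mu^2$ is affine in $\mu$. In that case $\theta(u)$ has mean $\sum_gu_g\mu_g$.*

*(b) Suppose this holds with $\kappa<0$ and the $\mu_g$ are not all equal. Then the atomless law of $\sum_gU_g\mu_g$, with $U$ as in Theorem 1, is the only prior $W$ for which $q/p_W$ is GRO.*

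Morris (1982) showed that, up to affine transformations of $t$, the following are all the families with quadratic variance function. Theorem 1 solves the $k$-sample problem for each.

| Family | $v(\mu)$ | $\kappa$ | Weights $U$ |
|---|---|---|---|
| Binomial, size $N$ | $\mu-\mu^2/N$ | $1/N$ | $\rho$ |
| Gaussian location | constant | $0$ | $\rho$ |
| Poisson | $\mu$ | $0$ | $\rho$ |
| Gamma, shape $\alpha$ | $\mu^2/\alpha$ | $-1/\alpha$ | Dirichlet$(\alpha n_1,\dots,\alpha n_k)$ |
| Negative binomial, size $\alpha$ | $\mu+\mu^2/\alpha$ | $-1/\alpha$ | Dirichlet$(\alpha n_1,\dots,\alpha n_k)$ |
| Generalized hyperbolic secant | $\alpha+\mu^2/\alpha$ | $-1/\alpha$ | Dirichlet$(\alpha n_1,\dots,\alpha n_k)$ |

The first three rows belong to the previously understood simple case. The gamma row includes centred Gaussians with unknown variance, by taking $t(Y)=Y^2$ and $\alpha=1/2$.

**Example 3 (the two-component conjecture).** Take exponential or geometric outcomes with $n_a=n_b=1$ and $\mu_a<\mu_b$. The reverse information projection is the mixture in which the common mean is *uniform on $[\mu_a,\mu_b]$*. By Proposition 2(b) it is not a finite mixture. The conjecture of Hao et al. (2024) therefore fails at every such alternative.

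In the exponential case put $Z=Y_a+Y_b$ and $\delta=1/\mu_a-1/\mu_b$. Under the null, $Y_a$ is uniform on $[0,Z]$ given $Z$. So (2.3) becomes

$$
S=\frac{\delta Z\,e^{-\delta Y_a}}{1-e^{-\delta Z}} .
$$

Since $S\ge\delta Y_be^{-\delta Y_a}$, its growth is at least $\log(\mu_b/\mu_a-1)-\gamma_{\rm E}-1$, where $\gamma_{\rm E}$ is Euler's constant. The gain over (1.1) is thus unbounded.

**Example 4 (recurrent events).** Each subject has an unobserved frailty $G$, gamma distributed with mean 1 and known shape $\alpha$. The outcome is the set of event times $\{x_i\}$ of a Poisson process with intensity $G\theta(x)$. Let $\Theta$ be any convex set of positive integrable functions in which the ratio of any two members is bounded. It may be infinite-dimensional.

Every likelihood monomial has the form $f=c\prod_i\varphi(x_i)$, and

$$
\mathbf E_\theta[f]=c\Big(1-\alpha^{-1}\int(\varphi-1)\,\theta\,dx\Big)^{-\alpha}
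$$

when the bracket is positive. Otherwise the expectation is infinite. The bracket is affine in $\theta$, and bounded ratios give the moment condition. Hence the model is $(-1/\alpha)$-convex with $\theta(u)=\sum_gu_g\theta_g$, and (2.2) is exactly GRO.

## 4 Safe Tests for Two Covariance Matrices

Let $\mathcal P=\{N_d(0,\Sigma):\Sigma\succ0\}$, $k=2$ and $n\ge d$. For a symmetric matrix $T$, the variance of $Y^\top TY$ is $2\operatorname{tr}(T\Sigma T\Sigma)$. So in natural parameters $V-J$ is a positive multiple of the quadratic form

$$
T\mapsto\operatorname{tr}\big(T(\Sigma_a-\Sigma_b)T(\Sigma_a-\Sigma_b)\big).
$$

This form is indefinite whenever $\Sigma_a-\Sigma_b$ is. An exact solution is nevertheless possible.

An invertible linear transformation of the outcomes preserves the model, so we may take $\Sigma_a$ and $\Sigma_b$ diagonal. Write the block as an $n\times d$ matrix. Let $X_+$ consist of the columns in which group $a$ has strictly larger variance, and let $X_-$ consist of the others. Then $q=q_-(X_-)q_+(X_+)$. With $O$ uniformly distributed on the $n\times n$ orthogonal matrices, put $\bar q_\pm(X)=\mathbf E_O[q_\pm(OX)]$. A factor with no columns is 1.

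**Theorem 3.** *Suppose, after exchanging the groups if necessary, that $\Sigma_a-\Sigma_b$ has at most one positive eigenvalue. Then*

$$
S=\frac{q_-(X_-)}{\bar q_-(X_-)}\cdot\frac{q_+(X_+)}{\bar q_+(X_+)}\tag{4.1}
$$

*is an e-variable for the null of an arbitrary common covariance matrix, and it is GRO.*

The hypothesis holds for every alternative when $d\le3$. In every dimension it holds when $\Sigma_a-\Sigma_b$ is semidefinite or has rank at most three.

Each factor in (4.1) is a conditional e-variable, and each denominator is a matrix beta mixture, given in (A.8). The main issue is that the null allows $X_-$ and $X_+$ to be correlated. We show that such correlation cannot increase the expectation of the product.

## 5 Conclusion

The pooled e-variable for convex models belongs to a family of exact solutions indexed by $\kappa$. When $\kappa<0$, the group fractions are replaced by Dirichlet weights. In smooth models with a unique closest null distribution, the optimal prior spreads, asymptotically, only in the directions where the score variance exceeds the curvature of the divergence.

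Two questions remain. We do not know whether (4.1) is an e-variable when $\Sigma_a-\Sigma_b$ has at least two eigenvalues of each sign. If it is, it is GRO; at present only Theorem 2 covers that case. It would also be useful to have an explicit sample size beyond which (2.4) needs no normalization.

## References

- Chyzak, F. and Nielsen, F. (2019). A closed-form formula for the Kullback–Leibler divergence between Cauchy distributions. arXiv:1905.10965.
- Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* 18.
- Grünwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. *J. R. Stat. Soc. B* 86.
- Grünwald, P., Lardy, T., Hao, Y., Bar-Lev, S. K. and de Jong, M. (2024). Optimal e-values for exponential families: the simple case. arXiv:2404.19465.
- Hao, Y. and Grünwald, P. (2026). E-values for exponential families: the general case. *Bernoulli* 32.
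- Hao, Y., Grünwald, P., Lardy, T., Long, L. and Adams, R. (2024). E-values for k-sample tests with exponential families. arXiv:2303.00471.
- Herz, C. S. (1955). Bessel functions of matrix argument. *Ann. of Math.* 61.
- Larsson, M., Ramdas, A. and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Ann. Statist.* 53.
- Morris, C. N. (1982). Natural exponential families with quadratic variance functions. *Ann. Statist.* 10.
- Pérez-Ortiz, M. F., Lardy, T., de Heide, R. and Grünwald, P. (2024). E-statistics, group invariance and anytime-valid testing. *Ann. Statist.* 52.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- Ram, A. and Ramdas, A. (2026). The optimal betting wealth growth rate. arXiv:2604.25280.
- Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.
- Turner, R., Ly, A. and Grünwald, P. (2021). Generic e-variables for exact sequential k-sample tests that allow for optional stopping. arXiv:2106.02693.
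- Wald, A. (1947). *Sequential Analysis.* Wiley.
- Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20.
- Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci.* 117.

## Appendix: Proofs

### A.1 Proofs of the Propositions

**Proof of Proposition 1.** Suppose the infimum equals $\eta>0$. Take two outcomes $Y,Y'$ of the block and set

$$
h=\sum_{i=1}^l\big(1_{A_i}(Y)-\bar P(A_i)\big)\big(1_{A_i}(Y')-\bar P(A_i)\big).
$$

Then $h\le l$ and $\mathbf E_\theta[h]\ge\eta$ for every $\theta$. So $S'=1+(\eta-h)/l$ is an e-variable. When the outcomes are i.i.d. $\bar P$, the mean of $h$ is zero. Since $q>0$,

$$
\mathbf E_Q[S'/S_{\rm pool}]=\mathbf E_{\bar P^{n}}[S']=1+\eta/l>1,
$$

and $S_{\rm pool}$ is not GRO. ∎

**Proof of Proposition 2.** *Part (a).* Up to positive constants, the likelihood monomials are the functions $e^{st}$ with $s\in\mathbb R$. Put $K(s,\mu)=\log\mathbf E_\mu[e^{st}]$. Regularity gives the moment condition of Definition 1, and we may take the densities positive.

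Suppose (2.1) holds. Take logarithms and differentiate at $s=0$. The first derivative shows that $\theta(u)$ has mean $\bar\mu=\sum_gu_g\mu_g$. The second gives

$$
v(\bar\mu)+\kappa\bar\mu^2=\sum_gu_g\big(v(\mu_g)+\kappa\mu_g^2\big).
$$

So $v+\kappa\mu^2$ is affine.

Conversely, suppose $v+\kappa\mu^2$ is affine, and fix $s$. The set of $\mu$ with $K(s,\mu)<\infty$ is an open interval. On it, let $\mu'$ be the mean obtained by adding $s$ to the natural parameter of $\mu$. Then $d\mu'/d\mu=v(\mu')/v(\mu)$, and

$$
\partial_\mu K=\frac{\mu'-\mu}{v(\mu)},\qquad
\partial_\mu^2K=\frac{v(\mu')-v(\mu)-v'(\mu)(\mu'-\mu)}{v(\mu)^2}=-\kappa(\partial_\mu K)^2 .
$$

Hence $e^{\kappa K}$ is affine on this interval if $\kappa\neq0$, and $K$ is affine if $\kappa=0$. This is (2.1) when the expectations are finite. For $\kappa\ge0$ the family is binomial, Gaussian or Poisson by Morris's classification, so they are always finite.

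*Part (b).* Let $W$ be the stated prior, which gives the GRO e-variable by Theorem 1. It is atomless because $U$ has a density on the simplex. If $W'$ also gives the GRO e-variable, uniqueness implies $p_W=p_{W'}$ almost everywhere.

In terms of the natural parameter $\eta$ and the log-partition function $\psi$, this says that the measures $e^{-n\psi}W$ and $e^{-n\psi}W'$ give the same finite integral to $e^{\eta z}$, for almost every value $z$ of $\sum t(Y_{i,g})$. For the gamma and hyperbolic secant families these $z$ fill an interval up to a Lebesgue null set, so uniqueness of Laplace transforms gives $W=W'$. For the negative binomial family, $z$ runs through the nonnegative integers and $e^\eta$ is bounded. A finite measure on a bounded interval is determined by its moments, so again $W=W'$. ∎

### A.2 Proof of Theorem 1

The denominator of (2.2) is $p_W$, where $W$ is the law of $\theta(U)$. By (1.2), optimality follows once we show that $p_W>0$ $Q$-almost surely and that $S$ is an e-variable.

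*Part 1: $\kappa\ge0$.* Put $p^\circ=p_{\theta(\rho)}$. Applying (2.1) to the monomial $p^\circ/p^\circ=1\{p^\circ>0\}$ shows that $P_{\theta_g}(p^\circ>0)=1$ for every $g$.

Fix $\theta$ and take $f=p_\theta/p^\circ$. Then $\mathbf E_{\theta(\rho)}[f]\le1$, so by (2.1) all $x_g=\mathbf E_{\theta_g}[f]$ are finite. Independence and the inequality between power means give

$$
\mathbf E_\theta[S]=\prod_gx_g^{n_g}=M_0(x;\rho)^n\le M_\kappa(x;\rho)^n=\big(\mathbf E_{\theta(\rho)}[f]\big)^n\le1 .
$$

*Part 2: $\kappa<0$.* Now all densities are positive. We use a classical identity, known as Feynman's parametrization and as the finite case of the formula of Cifarelli and Regazzini (1990).

**Fact.** If $U\sim{\rm Dirichlet}(b_1,\dots,b_k)$, $b=\sum_gb_g$ and all $c_g>0$, then

$$
\mathbf E\Big[\Big(\sum_gU_gc_g\Big)^{-b}\Big]=\prod_gc_g^{-b_g}.\tag{A.1}
$$

To see this, write $\prod_gc_g^{-b_g}$ as a product of gamma integrals in variables $w_g$, substitute $w=zu$ with $u$ in the simplex, and integrate over $z>0$.

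Let $f$ be a monomial for which all $x_g=\mathbf E_{\theta_g}[f]$ are finite. Apply (2.1), and then (A.1) with $b_g=-n_g/\kappa$ and $c_g=x_g^\kappa$:

$$
\mathbf E_{P_W}\Big[\prod_{g,i}f(Y_{i,g})\Big]
=\mathbf E\Big[\Big(\sum_gU_gx_g^\kappa\Big)^{n/\kappa}\Big]
=\prod_gx_g^{n_g}
=\mathbf E_Q\Big[\prod_{g,i}f(Y_{i,g})\Big].\tag{A.2}
$$

Fix $\vartheta_0,\dots,\vartheta_l$ and put $R_\theta=p_\theta(\mathbf Y)/p_{\vartheta_0}(\mathbf Y)$. By the moment condition and Hölder's inequality, (A.2) applies to $f=\prod_j(p_{\vartheta_j}/p_{\vartheta_0})^{s_j}$ for all $s$ in some cube $(0,\epsilon)^l$. Thus the Laplace transforms of $(\log R_{\vartheta_j})_{j\le l}$ under $Q$ and $P_W$ are finite and equal on an open set, and the two laws coincide. Since these variables generate $\mathcal S$, we conclude that $Q=P_W$ on $\mathcal S$.

Next, $R_W=\int R_\theta\,dW$ is almost surely equal to an $\mathcal S$-measurable variable. Indeed, let $h$ be bounded and put $h'=\mathbf E_{\vartheta_0}[h\mid\mathcal S]$. Then $\mathbf E_{\vartheta_0}[hR_\theta]=\mathbf E_{\vartheta_0}[h'R_\theta]$ for each $\theta$. By Fubini's theorem the same holds for $R_W$, which means that $R_W=\mathbf E_{\vartheta_0}[R_W\mid\mathcal S]$.

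Consequently

$$
\mathbf E_\theta[S]=\mathbf E_Q[R_\theta/R_W]=\mathbf E_{P_W}[R_\theta/R_W]=1 .
$$

Finally, $Q=P_W$ on $\mathcal S$ gives $\mathbf E_\theta[q/p_\theta\mid\mathcal S]=p_W/p_\theta$, which is (2.3). ∎

### A.3 Proof of Theorem 2

Unmarked expectations are under the alternative. Put

$$
\Lambda_m(\theta)=\sum_{i\le m}\ell_\theta(Y_{(i)}),\qquad p^\circ_m=\max_jp_{\theta^\circ_j}(Y^{(m)}),\qquad L_m(\theta)=\frac{p_\theta(Y^{(m)})}{p_m^\circ},\qquad \hat L_m=\sup_\theta L_m(\theta)\ge1 .
$$

*Step 1: localization.* We claim that there are $\delta,c>0$, disjoint open balls $B_j\subset\Theta$ of radius $\delta$ about the $\theta_j^\circ$, and events $\Omega_m$ with $Q(\Omega_m^c)=O(m^{-2})$, on which

$$
\nabla^2\Lambda_m\preceq-cmI\ \text{ on each }B_j,\qquad \Lambda_m\le\Lambda_m(\theta_1^\circ)-cm\ \text{ outside }\textstyle\bigcup_jB_j .\tag{A.3}
$$

By dominated convergence, $\mathbf E[\nabla^2\ell_{\theta_j^\circ}]=-J_j$, and $\mathbf E\sup_{\theta\in B_j}\|\nabla^2\ell_\theta-\nabla^2\ell_{\theta_j^\circ}\|\to0$ as $\delta\to0$. Fix $\delta$ so that, for each $j$, this last expectation is less than half the smallest eigenvalue of $J_j$.

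For the second inequality we use the covering argument of Wald (1949). If $\Theta$ is not compact, add a point $\infty$ with $\ell_\infty=-\infty$ and $\Gamma(\infty)=\infty$. For each $\theta$ outside the balls, monotone convergence gives

$$
\mathbf E\Big[\max\Big\{-N,\ \sup_{\vartheta\in A}\ell_\vartheta\Big\}\Big]\downarrow-\Gamma(\theta)<-\Gamma^*
$$

as the neighbourhood $A$ shrinks to $\theta$ and $N\uparrow\infty$. So finitely many neighbourhoods, each with expectation below $-\Gamma^*$, cover the compact complement of the balls.

Thus (A.3) holds once finitely many averages of i.i.d. $L^4$ variables are within a fixed distance of their means. Markov's inequality for fourth moments proves the claim.

Define the centred sums

$$
\zeta_{m,j}=m^{-1/2}\big(\Lambda_m(\theta_j^\circ)+m\Gamma^*\big),\qquad \xi_{m,j}=m^{-1/2}\nabla\Lambda_m(\theta_j^\circ).
$$

On $\Omega_m$, (A.3) gives $\log\hat L_m\le\max_j|\xi_{m,j}|^2/(2c)$, which is bounded in $L^2$. Everywhere, $\log\hat L_m$ is at most a sum of $m$ copies of $\sup_\theta\ell_\theta-\ell_{\theta_1^\circ}$, so its $L^4$ norm is $O(m)$. Hölder's inequality gives $\mathbf E[1_{\Omega_m^c}\log\hat L_m]=O(m^{-1/2})$. Hence $(\log\hat L_m)_m$ is uniformly integrable.

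*Step 2: the limit likelihood.* By the central limit theorem, $(\zeta_m,\xi_m)$ converges in law to a centred Gaussian vector $(\zeta,\xi)$. By Skorokhod's representation we may realize the samples for the different $m$ on one probability space so that the convergence is almost sure.

For $i\ne j$, identifiability and positivity imply that $\ell_{\theta_i^\circ}-\ell_{\theta_j^\circ}$ is not almost surely constant. So the $\zeta_j$ are almost surely distinct. On $\mathbb H=\{1,\dots,r\}\times\mathbb R^d$ define

$$
L(j,h)=1\{\zeta_j=\max_i\zeta_i\}\exp\big(h^\top\xi_j-\tfrac12h^\top J_jh\big),\qquad \hat L=\sup_{\mathbb H}L\ge1 .
$$

This function is continuous and vanishes at infinity, and $\mathbf E[\log\hat L]<\infty$.

Put $\iota_m(\theta)=(j,\sqrt m(\theta-\theta_j^\circ))$ for $\theta\in B_j$. For all other $\theta$ put $\iota_m(\theta)=\infty$, with $L(\infty)=0$. Then

$$
\sup_\theta\big|L_m(\theta)-L(\iota_m(\theta))\big|\to0\quad\text{in probability}.\tag{A.4}
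$$

To check this, fix $R$ and consider three regions.

- For $|h|\le R$, Taylor's theorem gives $\Lambda_m(\theta_j^\circ+h/\sqrt m)-\Lambda_m(\theta_j^\circ)=h^\top\xi_{m,j}-\frac12h^\top J_jh+o_P(1)$ uniformly in $h$. Also $L_m(\theta_j^\circ)=\exp\{\sqrt m(\zeta_{m,j}-\max_i\zeta_{m,i})\}$ converges to the indicator in $L$.
- For $R<|h|<\delta\sqrt m$, (A.3) bounds $L_m$ by $\exp(|h||\xi_{m,j}|-c|h|^2/2)$ on $\Omega_m$. For large $R$, both this bound and $L$ are uniformly small with high probability.
- Outside the balls, $L_m\le e^{-cm}$ on $\Omega_m$.

Letting $m\to\infty$ and then $R\to\infty$ proves (A.4).

*Step 3: the limit prior.* Define

$$
c^*=\sup_W\ \mathbf E\Big[\log\int L\,dW\Big],\tag{A.5}
$$

where $W$ ranges over the sub-probability measures on $\mathbb H$. The uniform distribution on the points $(j,0)$ shows that $c^*\ge-\log r$, and clearly $c^*\le\mathbf E[\log\hat L]$.

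The set of these $W$ is compact and metrizable in the vague topology, and $W\mapsto\int L\,dW$ is continuous. By Fatou's lemma the objective is upper semicontinuous. It therefore has a maximizer $W^*$. Put $\bar L=\int L\,dW^*$, which is almost surely positive.

For $x\in\mathbb H$, comparison with $(1-t)W^*+t\delta_x$ gives $\mathbf E[t^{-1}\log(1-t+tL(x)/\bar L)]\le0$. For $t\le1/2$ the integrand is at least $-2\log2$. Fatou's lemma as $t\downarrow0$ yields

$$
\mathbf E[L(x)/\bar L]\le1\qquad\text{for all }x\in\mathbb H.\tag{A.6}
$$

Conversely, by Jensen's inequality, any probability measure satisfying (A.6) is a maximizer.

Let $W_m$ be the image of $W^*$ under $(j,h)\mapsto\theta_j^\circ+h/\sqrt m$, restricted to $\Theta$, and put $\bar L_m=\int L_m\,dW_m\le\hat L_m$. Since $W^*(|h|\ge\delta\sqrt m)\to0$, (A.4) implies that $\bar L_m\to\bar L$ and $\hat L_m\to\hat L$ in probability.

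*Step 4: validity.* By a change of measure,

$$
\mathbf E_\theta[S_{m,\varepsilon}]=\mathbf E\Big[\frac{L_m(\theta)}{\bar L_m+\varepsilon\hat L_m}\Big].
$$

The integrand is at most $1/\varepsilon$, and its denominator is at least $\varepsilon$. By (A.4), its difference from $L(\iota_m(\theta))/(\bar L+\varepsilon\hat L)$ tends to zero in probability, uniformly in $\theta$. Bounded convergence, $\hat L\ge\bar L$ and (A.6) give

$$
\limsup_m\ \sup_\theta\mathbf E_\theta[S_{m,\varepsilon}]\le\sup_x\mathbf E\Big[\frac{L(x)}{\bar L+\varepsilon\hat L}\Big]\le\frac1{1+\varepsilon}<1 .
$$

So $S_{m,\varepsilon}$ is an e-variable for all large $m$.

*Step 5: growth.* Put $G_m=\mathbf E[\log(q/p_m^\circ)]=m\Gamma^*-\sqrt m\,\mathbf E[\max_j\zeta_{m,j}]$. By uniform integrability,

$$
\mathbf E[\log S_{m,\varepsilon}]=G_m-\mathbf E[\log(\bar L+\varepsilon\hat L)]+o(1).\tag{A.7}
$$

The expectation on the right decreases to $c^*$ as $\varepsilon\downarrow0$. Together with Step 4, this gives ${\rm GRO}_m\ge G_m-c^*-o(1)$.

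For the reverse inequality, let $\eta>0$ and apply (1.2) to the measure $W_m+\eta\sum_j\delta_{\theta_j^\circ}$. Its mixture density is at least $p_m^\circ(\bar L_m+\eta)$. By Jensen's inequality, every e-variable $S'$ satisfies

$$
\mathbf E[\log S']\le G_m-\mathbf E[\log(\bar L_m+\eta)]+\log(1+r\eta).
$$

By uniform integrability, $\mathbf E[\log(\bar L_m+\eta)]\to\mathbf E[\log(\bar L+\eta)]\ge c^*$. Letting $\eta\downarrow0$, we obtain ${\rm GRO}_m=G_m-c^*+o(1)$. By (A.7), the left side of (2.6) equals $\mathbf E[\log(1+\varepsilon\hat L/\bar L)]$, which tends to zero with $\varepsilon$.

The $\zeta_{m,j}$ are bounded in $L^2$, so $\mathbf E[\max_j\zeta_{m,j}]\to\mathbf E[\max_j\zeta_j]$. For $r\ge2$ this limit is positive, because the $\zeta_j$ are centred and almost surely distinct. This proves (b).

*Step 6: the case $r=1$.* Here $G_m=m\Gamma^*$. Change coordinates linearly so that $J=I$ and $V={\rm diag}(\lambda_i)$. The coordinates of $\xi$, now written $\xi_i$, are independent $N(0,\lambda_i)$. Take $W^*=N(0,{\rm diag}((\lambda_i-1)_+))$, which gives the $W_m$ of the theorem. Gaussian integration yields

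$$
\bar L=\prod_{i:\lambda_i>1}\lambda_i^{-1/2}\exp\Big(\frac{\lambda_i-1}{2\lambda_i}\xi_i^2\Big),\qquad
\mathbf E\Big[\frac{L(h)}{\bar L}\Big]=\prod_{i:\lambda_i\le1}e^{(\lambda_i-1)h_i^2/2}\le1 .
$$

So (A.6) holds, $W^*$ is a maximizer, and $c^*=\mathbf E[\log\bar L]=\frac12\sum_{\lambda_i>1}(\lambda_i-1-\log\lambda_i)$. This is (2.5).

Finally, with $\tilde\lambda_i=\max\{1,\lambda_i\}$,

$$
\hat L/\bar L=\prod_i\tilde\lambda_i^{1/2}\exp\big(\xi_i^2/(2\tilde\lambda_i)\big).
$$

Now $\log(1+x)\le\sqrt x$ and $\mathbf E[\exp(\xi_i^2/(4\tilde\lambda_i))]\le\sqrt2$ give (2.6). ∎

### A.4 Proof of Theorem 3

Write $X=X_-$, with $d'$ columns and row blocks $X_a,X_b$, and write $y=X_+$. Let $f(X)$ and $g(y)$ be the two factors of (4.1).

*Step 1: the denominator is a null mixture.* Let $K_a,K_b$ be the alternative precision matrices for the rows of $X$, and put $C=K_a-K_b\succeq0$. For a constant $c_0$,

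$$
q_-(X)=c_0\exp\big(-\tfrac12\operatorname{tr}(K_bX^\top X)-\tfrac12\operatorname{tr}(CX_a^\top X_a)\big).
$$

Since $n\ge d'$, there is a polar decomposition $XC^{1/2}=H_0R$, where $H_0$ has orthonormal columns and $R=(C^{1/2}X^\top XC^{1/2})^{1/2}$. The matrix $H=OH_0$ is uniform among $n\times d'$ matrices with orthonormal columns. So $U=H_a^\top H_a$ has a possibly singular matrix beta law that does not depend on $X$, and $0\preceq U\preceq I$. With $C_U=C^{1/2}UC^{1/2}$,

$$
\operatorname{tr}\big(C(OX)_a^\top(OX)_a\big)=\operatorname{tr}(RUR)=\operatorname{tr}(C_UX^\top X).
$$

Therefore

$$
\bar q_-(X)=c_0\,\mathbf E_U\Big[\exp\big(-\tfrac12\operatorname{tr}((K_b+C_U)X^\top X)\big)\Big].\tag{A.8}
$$

This is a form of the Euler integral for the confluent hypergeometric function of matrix argument (Herz, 1955). It expresses $\bar q_-$ as a positive mixture of densities with i.i.d. centred Gaussian rows. The mixing measure has mass one because $\bar q_-$ is a probability density.

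The same argument, with the groups exchanged, applies to $\bar q_+$. Thus $\bar q_-\bar q_+=p_W$ for a prior $W$ on block-diagonal covariance matrices. By (1.2), it remains to prove that $\mathbf E_\Sigma[f(X)g(y)]\le1$ for every $\Sigma$.

By definition, $\mathbf E_O[f(OX)]=1$ and $\mathbf E_O[g(Oy)]=1$. Null distributions are invariant under $O$, so we are done if either factor is absent. From now on both are present, and $y\in\mathbb R^n$ is a single column.

*Step 2: monotonicity.* By (A.8),

$$
\frac1{f(X)}=\mathbf E_U\Big[\exp\Big(\tfrac12\operatorname{tr}\big((C-C_U)X_a^\top X_a\big)-\tfrac12\operatorname{tr}\big(C_UX_b^\top X_b\big)\Big)\Big].
$$

Since $C-C_U\succeq0$, each integrand is log-convex in $X_a$, and hence so is their mixture. Thus, for fixed $X_b$, the function $f$ is log-concave and bounded in $X_a$. It is also invariant under separate orthogonal transformations of the rows of $X_a$ and of $X_b$.

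Under the null, $X=y\gamma^\top+\Xi$ for a fixed vector $\gamma$, where $\Xi$ is independent of $y$ and has i.i.d. centred Gaussian rows. Prékopa's theorem (1973) states that marginals of log-concave functions are log-concave. So for fixed $X_b$, the function

$$
y_a\mapsto\mathbf E\big[f(y_a\gamma^\top+\Xi_a,\ X_b)\big]
$$

is log-concave. It is orthogonally invariant, and therefore nonincreasing in $|y_a|$. Integrating over $\Xi_b$, we find that

$$
\mathbf E\big[f(y\gamma^\top+\Xi)\big]=\Phi(|y_a|^2,|y_b|^2)
$$

for a function $\Phi$, with values in $[0,\infty]$, that is nonincreasing in its first argument.

Let $B\sim{\rm Beta}(\alpha,\beta)$ with $\alpha=n_a/2$ and $\beta=n_b/2$. This is the law of $|(Oy)_a|^2/|y|^2$. The matrix $Oy\gamma^\top+\Xi$ has the same law as $O(y\gamma^\top+\Xi)$, and $f$ averages to one over $O$. Hence

$$
\mathbf E\big[\Phi(zB,\ z(1-B))\big]=1\qquad\text{for every }z>0.\tag{A.9}
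$$

*Step 3: a coupling.* Condition on $|y|^2=z$. Under the null, $|y_a|^2/z$ has the law of $B$. Under the alternative, group $a$ has the larger variance in this column, so for some $\omega>0$,

$$
g(y)=\frac{e^{\omega|y_a|^2}}{\mathbf E[e^{\omega zB}]} .
$$

Expanding the exponential in its power series shows that the law of $B$, reweighted by $g$, is a mixture of the laws ${\rm Beta}(\alpha+j,\beta)$ for $j=0,1,\dots$. It therefore suffices to show that $\mathbf E[\Phi(zB_j,z(1-B_j))]\le1$ when $B_j\sim{\rm Beta}(\alpha+j,\beta)$.

Let $G,G',G''$ be independent unit-scale gamma variables with shapes $\alpha,\beta,j$, where $G''=0$ if $j=0$. Put $T=G+G'+G''$ and $B_j=(G+G'')/T$. The ratio $B=G/(G+G')$ is ${\rm Beta}(\alpha,\beta)$ and is independent of $z'=z(G+G')/T$. Moreover,

$$
zB_j\ge z'B,\qquad z(1-B_j)=z'(1-B).
$$

By monotonicity of $\Phi$, and by (A.9) applied conditionally on $z'$,

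$$
\mathbf E\big[\Phi(zB_j,\ z(1-B_j))\big]\le\mathbf E\big[\Phi(z'B,\ z'(1-B))\big]=1 .
$$

Averaging over $j$ and $z$ gives $\mathbf E_\Sigma[f(X)g(y)]\le1$. ∎
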